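# Invex Programs with Two Kernels: Contractive Projections and Their Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected invex gradient descent steps in the geometry of the objective and projects in the geometry of the constraints. One hypothesis links the two: the projection must not expand distances of the first geometry. We ask what any algorithm can achieve with such a projection, and answer exactly when the first geometry is Euclidean. Let the objective be convex and $L$-smooth, with a constrained minimizer within distance $M$ at which the gradient has norm at most $G$. The dimension-free minimax error after $N$ projections is
$$\frac{GM}{\sqrt{N+1}}+\frac{LM^2}{2(N+1)}.$$
Neither randomization nor full knowledge of the objective helps. For deterministic algorithms, the value is unchanged if the second geometry must be a complete flat Riemannian metric. For $\mu$-strongly convex objectives the minimax error is $\Theta(G^2/(\mu N)+LG^2/(\mu N)^2)$. Hence the $O(1/N)$ and linear rates previously stated under this hypothesis are unattainable, and acceleration is impossible even when $G=0$. We also prove a corrected rate for general kernels and a tight rate for averaged projections.

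## 1 Introduction

An invex function satisfies the gradient inequality of convexity with $y-x$ replaced by a kernel $\eta(y,x)$. In a constrained problem, the kernel $\eta_1$ that suits the objective need not be the kernel $\eta_2$ that suits the constraints. Barik, Sra and Honorio (2023) proposed a method for this situation, which arises in both of their constrained applications. It takes a gradient step using $\eta_1$ and then projects using $\eta_2$. Assuming that the $\eta_2$-projection does not expand $\eta_1$-distances, they state an $O(1/N)$ rate for smooth objectives and a linear rate for strongly invex ones. They also ask when their methods can be accelerated.

The assumption looks harmless, since the Euclidean projection satisfies it. In this paper we ask how much it is worth: *what is the best rate of any algorithm that sees the feasible set only through a contractive projection?* We find that smooth problems become as hard as nonsmooth ones, although every projection returns an exactly feasible point.

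**Related work.** For the metric projection on a Hadamard manifold, where only one geometry is involved, Martínez-Rubio et al. (2023) prove linear convergence for smooth strongly convex objectives. Our lower bounds do not concern that case. Nishioka (2025) gives rules for constructing kernels, including kernels obtained from a change of variables.

For Euclidean $\eta_1$, a contractive projection is a nonexpansive retraction (Bruck, 1973). Minimization over the fixed points of a nonexpansive map goes back to Halpern (1967) and Yamada (2001), and Sabach and Shtern (2017) give rates for approaching feasibility. Park and Ryu (2022) determine the exact complexity of reducing the fixed-point residual. Their lower bound says nothing about retractions, for which one evaluation makes the residual zero. Analyses of inexact projections, such as Schmidt et al. (2011), retain fast rates by driving the projection error to zero. In our setting the algorithm has no control over that error.

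It is known that subgradient-type guarantees survive when the projection is replaced by a map that does not increase distances to feasible points; see, for example, Garber and Kretzu (2022). Our upper bounds adapt such arguments, and we credit them where they appear. The main new content is in the lower bounds. To our knowledge, it was not known whether smoothness permits a faster method with a nonexpansive retraction. We use the resisting-oracle technique of Nemirovsky and Yudin (1983), and our feasible set is modeled on their maximum-of-coordinates function, whose sharp form is due to Drori and Teboulle (2016). The task is to build an exact, globally contractive projection onto this set that reveals only one constraint per call.

**Summary of contributions**

1. We show that the constrained rates of Barik et al. fail in the plane (Example 1), and prove a corrected rate for general kernels (Theorem 3.1).
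2. We find the exact minimax error for smooth convex objectives (Theorem 3.2). Their algorithm attains it with a shorter step and averaging, so it cannot be accelerated under their assumptions.
3. We find the minimax error for strongly convex objectives up to an absolute constant (Theorem 3.3).
4. We determine the optimal rate along a scale of assumptions that runs from contraction to the Euclidean projection (Theorem 3.4). The $1/\sqrt N$ term disappears only at the Euclidean endpoint.

**Table 1.** Error after $N$ projections. Here $G$ bounds the gradient at the constrained minimizer.

| Smooth objective | Euclidean projection | Stated by Barik et al. | Optimal for a contractive projection |
|---|---|---|---|
| Convex, $G=0$ | $O(LM^2/N^2)$ | $O(1/N)$ | $\frac{LM^2}{2(N+1)}$ |
| Convex, $G>0$ | $O(LM^2/N^2)$ | $O(1/N)$ | $\frac{GM}{\sqrt{N+1}}+\frac{LM^2}{2(N+1)}$ |
| Strongly convex, $G>0$ | linear | linear | $\Theta\big(\frac{G^2}{\mu N}+\frac{LG^2}{\mu^2N^2}\big)$ |

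## 2 Invexity and contractive projections

We first recall the setting of Barik et al. (2023). Let $\mathcal C$ be a Riemannian manifold. A kernel assigns to $x,y\in\mathcal C$ a tangent vector $\eta(y,x)$ at $x$.

**Definition 2.1 (Smooth invex function).** A differentiable function $f$ is $\eta_1$-invex and $L$-smooth if, for all $x,y\in\mathcal C$,
$$0\le f(y)-f(x)-\langle\eta_1(y,x),\nabla f(x)\rangle\le\tfrac L2\|\eta_1(y,x)\|^2 .$$

We minimize $f$ over a set $\mathcal A\subseteq\mathcal C$ that is $\eta_2$-invex, meaning that it contains the $\eta_2$-curves between its points. We write $x^*$ for a minimizer over $\mathcal A$ and $f^*=f(x^*)$. The projection $\rho(x)=\arg\min_{a\in\mathcal A}\|\eta_2(a,x)\|$ is a retraction: it takes values in $\mathcal A$ and fixes each point of $\mathcal A$.

**Assumption 2.2 (Triangle inequality).** There are $b,c>0$ such that, for all $x,y,z$,
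$$\|\eta_1(y,z)\|^2\le\|\eta_1(x,z)\|^2+b\|\eta_1(y,x)\|^2-c\langle\eta_1(y,x),\eta_1(z,x)\rangle .$$

**Assumption 2.3 (Contraction).** For all $x,y$, we have $\|\eta_1(\rho(y),\rho(x))\|\le\|\eta_1(y,x)\|$.

Except in Section 3.1, we take $\mathcal C=\mathbb R^d$ and $\eta_1(y,x)=y-x$. Then $f$ is convex and Assumption 2.2 holds with $(b,c)=(1,2)$. We call a 1-Lipschitz retraction a *contractive projection*. Its range $\mathcal A$ is closed and convex, being the fixed-point set of a nonexpansive map (Bauschke and Combettes, 2017). We write $\Pi_{\mathcal A}$ for the Euclidean projection.

**Definition 2.4 (Defect).** A retraction $\rho$ has defect $\delta\in[0,1]$ if, for all $x,y$,
$$\|\rho(x)-\rho(y)\|^2+(1-\delta)\|(x-\rho(x))-(y-\rho(y))\|^2\le\|x-y\|^2. \tag{1}$$

In operator terminology, $\rho$ is $\frac1{2-\delta}$-averaged. Defect 1 is Assumption 2.3. Defect 0 forces $\rho=\Pi_{\mathcal A}$, since for $y\in\mathcal A$ inequality (1) becomes $\langle x-\rho(x),y-\rho(x)\rangle\le0$.

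Lower bounds are most informative when the second geometry is well behaved, so we single out the following class.

**Definition 2.5 (Flat projection).** A flat projection onto a closed convex set $\mathcal A$ is a map $\rho=\Pi_{\mathcal A}\circ\Phi$, where $\Phi$ is a smooth diffeomorphism of $\mathbb R^d$ that fixes $\mathcal A$ pointwise.

Pulling back the Euclidean metric by $\Phi$ gives a complete flat metric with distance $\|\Phi(y)-\Phi(x)\|$. In this metric $\mathcal A$ is geodesically convex and $\rho$ is the nearest-point map. Thus $\rho$ is the $\eta_2$-projection for the inverse exponential map of this metric. If all norms are required to be Euclidean, it is the $\eta_2$-projection for $\eta_2(y,x)=\Phi(y)-\Phi(x)$. In both readings, the $\eta_2$-curves between points of $\mathcal A$ are segments.

**Example 1 (Convergence to a wrong point).** Let $\mathcal A$ be the unit disc in $\mathbb C$ and $\Phi(x)=xe^{i\psi(|x|)}$, where $\psi(s)=\frac12e^{-1/(s-1)}$ for $s>1$ and $\psi(s)=0$ otherwise. Since $(t^2+t^3)e^{-t}\le2$ for $t\geq 0$, we have $\psi'(s)\le1-1/s$ for $s>1$. At $|x|=s>1$, the derivative of $\rho=\Pi_{\mathcal A}\circ\Phi$ has squared norm $s^{-2}+\psi'(s)^2\le1$. So $\rho$ is contractive.

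Take $f(x)=\frac12|x-2|^2$, so that $L=\mu=1$ and $x^*=1$. For every $\alpha\in(0,2)$, the map $x\mapsto\rho(x-\alpha\nabla f(x))$ is a strict contraction, and it sends $x^*$ to $e^{i\psi(1+\alpha)}\ne x^*$. Its iterates therefore converge to a feasible point that is not optimal.

This contradicts Theorems C.5 and C.6 of Barik et al. (2023). Their proofs reuse facts from the unconstrained case, such as $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$, which require $\nabla f(x^*)=0$. The example leaves open whether another algorithm attains the stated rates. To settle this we use the following model.

**Definition 2.6 (Algorithm with $N$ projections).** The algorithm is given the whole function $f$, a point $x_0\in\mathcal A$, and the numerical parameters of the problem class. It evaluates $\rho$ at $N\ge1$ adaptively chosen points and returns a point $\hat x$. For every projection of the type under consideration, $\hat x$ must lie in $\mathcal A$ (almost surely, if the algorithm is randomized). Its error is $f(\hat x)-f^*$, and worst-case errors are suprema over instances.

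There is no linear-span restriction. Section 4.1 treats infeasible outputs.

## 3 First order algorithms and their optimality

We present three algorithms with matching lower bounds, and then the construction behind those bounds. Proofs are in Appendix A.

### 3.1 Projected invex gradient descent

We start with the method of Barik et al., for a general kernel.

> **Algorithm 1 (Projected invex gradient descent).** Input: $x_0\in\mathcal A$ and $\alpha>0$. For $k=0,\dots,N-1$:
> 1. Find $y_{k+1}$ with $\eta_1(y_{k+1},x_k)=-\alpha\nabla f(x_k)$.
> 2. Set $x_{k+1}=\rho(y_{k+1})$.

As they do, we assume that the update equation is solvable for every step size.

**Theorem 3.1 (Convergence for general kernels).** *Let $f$ be $\eta_1$-invex and $L$-smooth, and let Assumptions 2.2 and 2.3 hold. Suppose that $\|\eta_1(x_0,x^*)\|\le M$ and $\inf_{\mathcal C}f\ge f^*-G^2/(2L)$. Put*
$$r=\frac{2\sqrt b\,M}{c\sqrt{N+1}},\qquad\alpha=\frac{c}{2b\,(2L+G/r)}.$$
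*Then Algorithm 1 satisfies $\min_{k\le N}f(x_k)-f^*\le Gr+2Lr^2$.*

Thus the $O(1/N)$ rate survives when the constraints do not raise the minimum value. Otherwise the bound is of order $1/\sqrt N$.

### 3.2 Exact complexity for convex objectives

From now on $\eta_1$ is Euclidean. Let $\mathcal F(L,G,M)$ be the class of instances in which $f$ is convex and $L$-smooth on $\mathbb R^d$, and some minimizer over $\mathcal A$ satisfies $\|x_0-x^*\|\le M$ and $\|\nabla f(x^*)\|\le G$.

**Theorem 3.2 (Exact minimax error).** *Let $L,M>0$, $G\ge0$, and*
$$E_N=\frac{GM}{\sqrt{N+1}}+\frac{LM^2}{2(N+1)}.$$
*The following hold on $\mathcal F(L,G,M)$ with contractive projections.*

*(a) With $1/\alpha=L+G\sqrt{N+1}/M$, the average of the iterates $x_0,\dots,x_N$ of Algorithm 1 has error at most $E_N$.*

*(b) If $d\ge3N+2$, every deterministic algorithm has worst-case error at least $E_N$, even if the projection is also required to be flat.*

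*(c) As $d\to\infty$, every randomized algorithm has worst-case expected error at least $(1-o(1))E_N$.*

The bound in (a) has the form known for normalized subgradient steps (Nesterov, 2004, Section 3.2; Grimmer, 2019). With the Euclidean projection it is far from optimal. Parts (b) and (c) show that with a contractive projection neither constant can be improved.

The hard objectives satisfy $\inf f=f^*-G^2/(2L)$. Hence Theorem 3.1 is also optimal in order, and its leading constant is sharp when $(b,c)=(1,2)$.

### 3.3 Strongly convex objectives

Here we alternate proximal steps with projections, as in Passty (1979), using step sizes of the type analyzed by Lacoste-Julien et al. (2012). The proximal steps are unconstrained and use no projections.

> **Algorithm 2 (Projected proximal method).** Set $x_0=\rho(\arg\min_{\mathbb R^d}f)$ and $\alpha_k=\frac2{\mu(k+1)}$. For $k=0,\dots,N-2$:
> 1. Set $y_k=\arg\min_y\{f(y)+\|y-x_k\|^2/(2\alpha_k)\}$.
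> 2. Set $x_{k+1}=\rho(y_k)$.
>
> Return the best of $x_0,\dots,x_{N-1}$.

**Theorem 3.3 (No linear rate).** *Consider $L$-smooth, $\mu$-strongly convex objectives with $\|\nabla f(x^*)\|\le G$, and contractive projections. Algorithm 2 has error at most*
$$\frac{20G^2}{\mu N}+\frac{192LG^2}{\mu^2N^2}.$$
*In each of the senses (b) and (c) of Theorem 3.2, every algorithm has worst-case error at least*
$$\frac{G^2}{2\mu(N+1)}+\frac{LG^2}{2\mu^2N(N+1)}.$$

### 3.4 Projections with small defect

One might hope to restore fast rates by strengthening Assumption 2.3 to (1) with a small $\delta$. The following method is optimal under that assumption. It adapts the accelerated schemes of Auslender and Teboulle (2006) and Lan (2012).

> **Algorithm 3 (Accelerated method with capped steps).** Set $z_0=x_0$ and $\sigma_0=0$. For $k=0,\dots,N-1$:
> 1. Set $1/a_k=\max\{2L/(k+1),\ 2\delta L,\ G\sqrt{\delta N}/M\}$ and $\sigma_{k+1}=\sigma_k+a_k$.
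> 2. Set $y_k=(\sigma_kx_k+a_kz_k)/\sigma_{k+1}$ and $z_{k+1}=\rho(z_k-a_k\nabla f(y_k))$.
> 3. Set $w_k=\delta z_k+(1-\delta)z_{k+1}$ and $x_{k+1}=(\sigma_kx_k+a_kw_k)/\sigma_{k+1}$.
>
> Return $x_N$.

**Theorem 3.4 (Dependence on the defect).** *On $\mathcal F(L,G,M)$ with projections of defect $\delta$, Algorithm 3 has error at most*
$$2\left(\frac{LM^2}{N^2}+\frac{\delta LM^2}{N}+GM\sqrt{\frac\delta N}\right). \tag{2}$$
*If $d\ge2N+1$, every deterministic algorithm has worst-case error at least*
$$\frac{\delta LM^2}{4N}+GM\sqrt{\frac{\delta}{2N}}.$$
*This lower bound also holds for $L=0$. For the objectives of Theorem 3.3, every deterministic algorithm has worst-case error at least $\delta G^2/(4\mu N)$.*

In high dimension, a deterministic method with $N$ first-order evaluations of $f$ has worst-case error $\Omega(LM^2/N^2)$ even without constraints (Nemirovsky and Yudin, 1983; Drori, 2017). So all three terms of (2) are optimal among deterministic methods with $N$ such evaluations and $N$ projections.

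The rate (2) has the same form as that of minibatch stochastic optimization with batch size $1/\delta$ and noise level $G$ at the optimum (Woodworth and Srebro, 2021), although nothing here is random.

### 3.5 The hard projection

Fix $\delta\in(0,1]$ and put $\gamma=1-\delta$ and $\tau=\sqrt{\delta/(2-\delta)}$. Take orthonormal vectors $e,u_1,\dots,u_N$, set $u_{N+1}=0$, and choose offsets $\beta_1,\dots,\beta_{N+1}$. Define
$$n_i=e-\tau u_i,\qquad q_i(x)=\langle n_i,x\rangle-\beta_i,\qquad\mathcal P=\{x:\ q_i(x)\le0\text{ for }1\le i\le N+1\}.$$
For a given $x$, let $m_0=0$, $m_i=\max(0,q_1,\dots,q_i)$ and $s=m_{N+1}$. Set
$$S_i=\frac{(m_i-\gamma s)_+}{\delta},\qquad\lambda_i=S_i-S_{i-1},\qquad V(x)=\sum_{i=1}^{N+1}\lambda_in_i,\qquad R(x)=x-V(x). \tag{3}$$

For $\delta=1$ and zero offsets, the first $N$ terms act like one pass of a sorting algorithm. For each $i$ in turn, they swap the $e$-coordinate with the $u_i$-coordinate if the former is larger. When several constraints are equally violated, this reveals only the first of them. The Euclidean projection would involve all of them at once.

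**Lemma 3.5 (Properties of $R$).** *The map $R$ is a retraction onto $\mathcal P$ with defect $\delta$. If $q_l(x)\le q_j(x)$ for all $l>j$, then $V(x)$ lies in $\operatorname{span}(n_1,\dots,n_j)$ and is determined by $x$ and the first $j$ constraints.*

The next lemma turns a smoothed version of $R$ into a flat projection. It adds variables to make a map invertible, in the spirit of Klee (1955).

**Lemma 3.6 (Flat realization).** *Let $E$ and $W$ be orthogonal subspaces of $\mathbb R^d$ of equal dimension, and let $H=W^\perp$. Let $U:H\to E$ be smooth and vanish on a nonempty closed convex set $\mathcal A\subseteq H$. Suppose that for some $\gamma>0$ and all $y,y'\in H$,*
$$2\langle y-y',U(y)-U(y')\rangle\ge(1+\gamma)\|U(y)-U(y')\|^2. \tag{4}$$
*Then there is a flat contractive projection $\rho$ of $\mathbb R^d$ onto $\mathcal A$ with $\rho(y)=\Pi_{\mathcal A}(y-U(y))$ for all $y\in H$.*

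Together these lemmas prevent any algorithm from making progress in the direction $e$.

**Lemma 3.7 (No progress in $N$ projections).** *Fix $f$, $e$, $x_0=0$, $r>0$ and $0<\varepsilon<r/(N+1)$. Let $\beta_i=i\varepsilon$ for $i\le N$ and $\beta_{N+1}=r$. In each setting below, for every algorithm one can choose $u_1,\dots,u_N$ so that $\langle e,\hat x\rangle\le(N+1)\varepsilon$.*

*(a) The algorithm is deterministic, $d\ge2N+1$, and the projection is $R$.*

*(b) The algorithm is deterministic, $\delta<1$, $d\ge3N+2$, and the projection is a suitable flat contractive projection onto $\mathcal P\cap H$, where $H$ is a subspace containing $e,u_1,\dots,u_N$.*

*(c) The algorithm is randomized, $\delta=1$, and the projection is $R\circ\Pi_B$ onto $\mathcal P\cap B$, where $B$ is the ball of a given radius $K$ about $0$. Here the conclusion holds with probability at least $1-4N^2K^2/(\varepsilon^2(d-N))$.*

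## 4 Applications

### 4.1 Minimization over fixed-point sets

Methods such as hybrid steepest descent (Yamada, 2001) minimize $f$ over the fixed points of a black-box nonexpansive map, and they may return infeasible points. Our bounds apply to them as well.

Let $f$ be affine with $\|\nabla f\|\le G$, and let a deterministic method return an arbitrary point $\hat x$ after $N$ calls. One more call gives the feasible point $\rho(\hat x)$. Since $\rho$ is nonexpansive and fixes $\Pi_{\mathcal A}(\hat x)$, we have $\|\hat x-\rho(\hat x)\|\le2\operatorname{dist}(\hat x,\mathcal A)$. By Theorem 3.4, in the worst case over maps of defect $\delta$,
$$f(\hat x)-f^*+2G\operatorname{dist}(\hat x,\mathcal A)\ \ge\ GM\sqrt{\frac{\delta}{2(N+1)}}.$$
The hard maps are piecewise affine and idempotent, so they satisfy the global error bound $\operatorname{dist}(x,\mathcal A)\le\|x-\rho(x)\|$. These regularity properties therefore cannot yield a dimension-free rate better than $1/\sqrt N$.

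### 4.2 Recovering the Euclidean projection

One could try to simulate $\Pi_{\mathcal A}(u)$ by repeated calls to $\rho$. This is the problem $f(x)=\|x-u\|^2$, for which $L=\mu=2$ and $\|\nabla f(x^*)\|=2\operatorname{dist}(u,\mathcal A)$. By Theorem 3.3, the best dimension-free guarantee for a feasible output is
$$\|\hat x-u\|^2\le\big(1+\Theta(1/N)\big)\operatorname{dist}(u,\mathcal A)^2 .$$
Algorithm 2, which here is an iteration of Halpern type, attains it without knowing the distance.

## 5 Conclusion and future work

Under the contraction assumption, smooth constrained problems have an optimal rate of order $1/\sqrt N$, or $1/N$ with strong convexity. Projected invex gradient descent with a suitable step and averaging is exactly optimal in the Euclidean convex case. Fast rates for programs with two kernels therefore need a further compatibility condition.

Several questions remain. We have not found the sharp constants in Theorems 3.3 and 3.4. Our randomized lower bounds do not cover flat projections or defects below 1. Finally, our flat metrics are not close to the Euclidean one, and it would be useful to know the optimal rate in terms of the distortion between the two geometries.

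## A Proofs of theorems and lemmas

The symbol $\Delta$ denotes the difference between the values of a quantity at two points. In Euclidean space we write $g^*=\nabla f(x^*)$. We use the following inequality for convex $L$-smooth functions on $\mathbb R^d$ (Nesterov, 2004, Theorem 2.1.5):
$$f(y)+\langle\nabla f(y),x^*-y\rangle\le f^*-\frac1{2L}\|\nabla f(y)-g^*\|^2. \tag{5}$$
Some proofs continue an algorithm for one extra step, which is used only in the analysis.

### A.1 The hard projection

**Proof of Lemma 3.5.** The $S_i$ are nondecreasing, with $S_0=0$ and $S_{N+1}=s$. So $\lambda_i\ge0$ and $\sum_i\lambda_i=s$. If $x\in\mathcal P$, then $s=0$ and $R(x)=x$. For any $x$, the inequalities $\langle n_i,n_l\rangle\ge1$ give $q_i(R(x))\le q_i(x)-s\le0$. Thus $R$ is a retraction onto $\mathcal P$.

Put $t_i=\gamma s+\delta S_i=\max(\gamma s,m_i)$, so that $t_i\ge q_i$. If $\lambda_i>0$, then $m_i>\max(\gamma s,m_{i-1})$, and hence $t_i=m_i=q_i$. Therefore $\lambda_i(t_i-q_i)=0$. For two points $x,x'$ it follows that
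$$\Delta\lambda_i\,(\Delta q_i-\Delta t_i)=\lambda_i(t_i'-q_i')+\lambda_i'(t_i-q_i)\ge0 .$$
Since $\Delta S_i=\sum_{l\le i}\Delta\lambda_l$, we have $\sum_i\Delta\lambda_i\Delta S_i=\frac12(\Delta s)^2+\frac12\sum_i(\Delta\lambda_i)^2$. Consequently,
$$
\begin{aligned}
\langle\Delta x,\Delta V\rangle=\sum_i\Delta\lambda_i\Delta q_i
&\ge\gamma(\Delta s)^2+\frac\delta2\Big((\Delta s)^2+\sum_i(\Delta\lambda_i)^2\Big)\\
&=\frac{2-\delta}2\Big((\Delta s)^2+\tau^2\sum_i(\Delta\lambda_i)^2\Big)\ \ge\ \frac{2-\delta}2\|\Delta V\|^2 .
\end{aligned}
$$
The last step uses $V=se-\tau\sum_i\lambda_iu_i$. So $V$ satisfies (4), and expanding the square shows that this is equivalent to (1) for $R$.

Finally, suppose that $q_l\le q_j$ for all $l>j$. Then $s=m_j$ and $\lambda_l=0$ for $l>j$, so (3) involves only the first $j$ constraints. ∎

**Proof of Lemma 3.6.** Let $J:W\to E$ be a linear isometry. For $y\in H$ and $w\in W$, put $z=y+\sqrt\gamma\,Jw\in H$ and define
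$$\Phi(y+w)=\big(y-U(z)\big)+\big(w+\gamma^{-1/2}J^{-1}U(z)\big).$$
This map leaves $z$ unchanged, so its inverse is given by the same formula with $-U$ in place of $U$. Hence $\Phi$ is a smooth diffeomorphism, and it fixes $\mathcal A$ pointwise.

Since $\mathcal A\subseteq H$, the flat projection $\rho=\Pi_{\mathcal A}\circ\Phi$ satisfies $\rho(y+w)=\Pi_{\mathcal A}(y-U(z))$. By (4),
$$
\begin{aligned}
\|\Delta y-\Delta U\|^2&=\|\Delta y\|^2-2\langle\Delta z,\Delta U\rangle+2\sqrt\gamma\langle J\Delta w,\Delta U\rangle+\|\Delta U\|^2\\
&\le\|\Delta y\|^2-\gamma\|\Delta U\|^2+2\sqrt\gamma\,\|\Delta w\|\,\|\Delta U\|\\
&\le\|\Delta y\|^2+\|\Delta w\|^2 .
\end{aligned}
$$
As $\Pi_{\mathcal A}$ is nonexpansive, so is $\rho$. ∎

**Proof of Lemma 3.7.** We compare the stated instance with the one in which $\beta_{N+1}$ is lowered to $(N+1)\varepsilon$. In both, $\beta_l\ge\beta_j+\varepsilon$ whenever $l>j$. Since $n_{N+1}=e$, every feasible point of the lowered instance satisfies $\langle e,x\rangle\le(N+1)\varepsilon$. It therefore suffices to make the algorithm receive the same answers on both instances.

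(a) When the $j$th query $y_j$ arrives, choose a unit vector $u_j$ orthogonal to $e,u_1,\dots,u_{j-1}$ and to $y_1,\dots,y_j$. This is possible because $d\ge2N+1$. All later $u_l$ will also be orthogonal to $y_j$, so
$$q_l(y_j)=\langle e,y_j\rangle-\beta_l\qquad(l\ge j). \tag{6}$$
By Lemma 3.5, $R(y_j)$ is determined by the first $j$ constraints. It can be returned before the later vectors are chosen, and it does not depend on $\beta_{N+1}$.

(b) Let $V_\xi$ be the map (3) with offsets $\beta+\xi$. Let $U=\mathbb E\,V_\xi$, where the $\xi_i$ are independent with a smooth density supported in $[0,\varepsilon/2]$. The coefficients of $U$ are convolutions in the variables $q_i$, so $U$ is smooth. It takes values in $E=\operatorname{span}(e,u_1,\dots,u_N)$, vanishes on $\mathcal P$, and satisfies (4) by Jensen's inequality.

Choose the $u_j$ as in (a). After the last query, choose a subspace $W$ of dimension $N+1$ orthogonal to $E$ and to all the queries. Apply Lemma 3.6 with $H=W^\perp$ and $\mathcal A=\mathcal P\cap H$. The correct answer to $y_j$ is then $\Pi_{\mathcal A}(p)$, where $p=y_j-U(y_j)$. We must check that it is determined by the first $j$ constraints.

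The perturbed offsets are still increasing. By (6) and Lemma 3.5, $p$ is determined by the first $j$ constraints, and $p-y_j\in\operatorname{span}(n_1,\dots,n_j)$. Moreover, $\langle e,V_\xi(y_j)\rangle\ge\langle e,y_j\rangle-\beta_j-\xi_j$, so
$$\langle e,p\rangle\le\beta_j+\varepsilon/2 .$$
Each point $y_j-V_\xi(y_j)$ satisfies its perturbed constraints. Since $\langle n_i,e\rangle=1$, averaging gives $p-\frac\varepsilon2e\in\mathcal P$.

Let $p'$ be the Euclidean projection of $p$ onto the polyhedron defined by the first $j$ constraints. Then $\|p'-p\|\le\varepsilon/2$ and $p'-p\in\operatorname{span}(n_1,\dots,n_j)$. In particular, $p'\in H$ and $p'\perp u_l$ for $l>j$. For these $l$,
$$\langle n_l,p'\rangle=\langle e,p'\rangle\le\beta_j+\varepsilon\le\beta_l .$$
Thus $p'\in\mathcal A$, and so $\Pi_{\mathcal A}(p)=p'$. This answer does not depend on $W$, on the later $u_l$, or on $\beta_{N+1}$.

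(c) The map $R$ is nonexpansive and fixes $0$, so it maps $B$ into $B$. Hence $R\circ\Pi_B$ is a contractive projection onto $\mathcal P\cap B$.

Draw $(u_1,\dots,u_N)$ uniformly among orthonormal families in $e^\perp$. Simulate the algorithm, answering its $j$th query $y_j$ by applying (3), with only the first $j$ constraints, to $\Pi_B(y_j)$. In this simulation $y_j$ depends only on the random seed and on $u_1,\dots,u_{j-1}$. Given these, each $u_l$ with $j\le l\le N$ is uniform on the unit sphere of a subspace of dimension $d-j$. Therefore
$$\mathbb E\,\langle u_l,\Pi_B(y_j)\rangle^2\le\frac{K^2}{d-N}.$$
By Markov's inequality and a union bound, all these inner products have absolute value at most $\varepsilon/2$ with the stated probability.

On that event, $q_l(\Pi_By_j)\le q_j(\Pi_By_j)$ for all $l>j$. By Lemma 3.5 and induction on $j$, the true runs on both instances coincide with the simulation. Averaging over $u_1,\dots,u_N$ yields a fixed choice with the same probability bound. ∎

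### A.2 Lower bounds

**Proof of the convex lower bounds in Theorems 3.2 and 3.4.** The bounds of Theorem 3.4 are trivial for $\delta=0$, so let $\delta\in(0,1]$. Set
$$r^2=\frac{M^2}{1+N/\tau^2}=\frac{\delta M^2}{\delta+(2-\delta)N},\qquad f(x)=G\big(r-\langle e,x\rangle\big)+\frac L2\big(r-\langle e,x\rangle\big)^2 .$$
This objective does not depend on the $u_i$. Apply Lemma 3.7, with $K=M$ in case (c).

The point $x^*=r(e+\tau^{-1}\sum_{i\le N}u_i)$ has norm $M$. It satisfies $\langle n_i,x^*\rangle=0$ for $i\le N$ and $\langle e,x^*\rangle=r$, so it is feasible in all three cases. We have $f\ge0$ on $\mathcal P$, $f(x^*)=0$ and $\|\nabla f(x^*)\|=G$. Hence the instance belongs to $\mathcal F(L,G,M)$.

Whenever $\langle e,\hat x\rangle\le(N+1)\varepsilon$, the error is at least $Gr'+\frac L2r'^2$, where $r'=r-(N+1)\varepsilon$. Letting $\varepsilon\to0$ gives $Gr+\frac L2r^2$.

Case (a) and the inequality $r^2\ge\delta M^2/(2N)$ give Theorem 3.4. Case (b) with $\delta\uparrow1$ gives Theorem 3.2(b), since $r^2\to M^2/(N+1)$. Case (c) gives Theorem 3.2(c): errors are nonnegative, and we let $d\to\infty$ before $\varepsilon\to0$. ∎

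**Proof of the strongly convex lower bounds in Theorems 3.3 and 3.4.** We may assume $G,\delta>0$. Set
$$\theta=\frac G{\sqrt{N(N+\tau^2)}},\qquad r=\frac{\tau^2\theta}\mu,\qquad\theta_i=\frac{\mu(r-i\varepsilon)}{\tau^2},\qquad t=r+\frac1L\sum_{i\le N}\theta_i .$$
Note that $0<\theta_i\le\theta$. Define
$$f(x)=\frac L2\big(\langle e,x\rangle-t\big)^2+\frac\mu2\|x-\langle e,x\rangle e\|^2,\qquad x^*=re+\sum_{i\le N}\frac{r-i\varepsilon}\tau u_i .$$
Neither $f$ nor $\|x^*\|$ depends on the $u_i$. Apply Lemma 3.7, with $K=\|x^*\|$ in case (c).

The point $x^*$ is feasible in all three cases, every constraint of $\mathcal P$ is active at it, and $\nabla f(x^*)=-\sum_{i\le N}\theta_in_i$. So $x^*$ is the minimizer, and
$$\|\nabla f(x^*)\|^2=\Big(\sum_i\theta_i\Big)^2+\tau^2\sum_i\theta_i^2\le G^2 .$$
If $\langle e,\hat x\rangle\le(N+1)\varepsilon$, the error is at least $\frac L2(t-(N+1)\varepsilon)^2-f(x^*)$. As $\varepsilon\to0$, this tends to
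$$\frac{Lr^2}2+\frac{N\theta r}2=\frac{\tau^2G^2\,(N+\tau^2L/\mu)}{2\mu N(N+\tau^2)} .$$
Since $L\ge\mu$ and $\tau^2\ge\delta/2$, the limit is at least $\delta G^2/(4\mu N)$. At $\tau=1$ it equals the lower bound of Theorem 3.3. The three cases conclude as in the previous proof. ∎

### A.3 Upper bounds

**Proof of Theorem 3.1.** Let $g_k=\nabla f(x_k)$, $e_k=f(x_k)-f^*$ and $D_k=\|\eta_1(x_k,x^*)\|^2$. Smoothness at a point $y$ with $\eta_1(y,x_k)=-g_k/L$ gives
$$\|g_k\|^2\le2L\big(f(x_k)-\inf_{\mathcal C}f\big)\le2Le_k+G^2 .$$
Using $\rho(x^*)=x^*$, Assumptions 2.3 and 2.2, and invexity,
$$D_{k+1}\le\|\eta_1(y_{k+1},x^*)\|^2\le D_k-c\alpha e_k+b\alpha^2(2Le_k+G^2).$$
Write $\alpha=ca/(2b)$, where $1/a=2L+v$ and $v=G/r$. Summing over $k=0,\dots,N$ gives
$$\frac1{N+1}\sum_{k=0}^Ne_k\le\frac{r^2+a^2G^2}{2a(1-La)}=r^2\,\frac{2L^2+2Lv+v^2}{L+v}\le r^2(2L+v)=2Lr^2+Gr .\qquad∎$$

**Proof of Theorem 3.2(a).** Let $r=M/\sqrt{N+1}$, so that $1/\alpha=L+G/r$. By Cauchy–Schwarz,
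$$\alpha\|g_k\|^2\le\alpha\big(\|g_k-g^*\|+G\big)^2\le\frac1L\|g_k-g^*\|^2+Gr .$$
Combining this with nonexpansiveness and (5),
$$\|x_{k+1}-x^*\|^2\le\|x_k-\alpha g_k-x^*\|^2\le\|x_k-x^*\|^2-2\alpha\big(f(x_k)-f^*\big)+\alpha Gr .$$
Sum over $k=0,\dots,N$. The mean of $f(x_k)-f^*$ is at most $r^2/(2\alpha)+Gr/2=E_N$. The average of the iterates is feasible because $\mathcal A$ is convex, and convexity of $f$ completes the proof. ∎

**Proof of the upper bound in Theorem 3.3.** Let $h(y)=f(y)-f^*-\langle g^*,y-x^*\rangle$ and $\ell_k=\langle g^*,x_k-x^*\rangle$. The function $h$ is $L$-smooth and $\mu$-strongly convex, with minimum $0$ at $x^*$. Also $\ell_k\ge0$, because $x_k\in\mathcal A$.

The optimality condition for $y_k$ reads
$$y_k-x^*+\alpha_k\nabla h(y_k)=x_k-x^*-\alpha_kg^* .$$
Take squared norms and use $\langle\nabla h(y),y-x^*\rangle\ge h(y)+\frac\mu2\|y-x^*\|^2$. Since $\|x_{k+1}-x^*\|\le\|y_k-x^*\|$, we obtain
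$$(1+\alpha_k\mu)\|x_{k+1}-x^*\|^2+\alpha_k^2p_k\le\|x_k-x^*\|^2+\alpha_k^2G^2, \tag{7}$$
where $p_k=\frac2{\alpha_k}\big(h(y_k)+\ell_k\big)+\|\nabla h(y_k)\|^2\ge0$.

Let $\omega_k=(k+1)(k+2)$. Then $\omega_k(1+\alpha_k\mu)=\omega_{k+1}$ and $4\le\mu^2\omega_k\alpha_k^2\le8$. The unconstrained minimizer lies within $G/\mu$ of $x^*$, so $\|x_0-x^*\|\le G/\mu$. Multiplying (7) by $\omega_k$ and summing gives
$$4\sum_{k<N}p_k\le(2+8N)G^2\le10NG^2 .$$
Hence some $k$ with $\lfloor N/2\rfloor\le k\le N-1$ has $p_k\le5G^2$. For this $k$, we have $\alpha_k\le4/(\mu N)$.

Smoothness and $\|\nabla h\|^2\le2Lh$ give $h(x_k)\le2h(y_k)+L\|x_k-y_k\|^2$. Also $\|x_k-y_k\|^2=\alpha_k^2\|\nabla h(y_k)+g^*\|^2\le2\alpha_k^2(p_k+G^2)$. Therefore
$$f(x_k)-f^*=h(x_k)+\ell_k\le\alpha_kp_k+2L\alpha_k^2(p_k+G^2)\le\frac{20G^2}{\mu N}+\frac{192LG^2}{\mu^2N^2}.\qquad∎$$

**Proof of the upper bound in Theorem 3.4.** All iterates lie in $\mathcal A$ by convexity. Since $a_k/(k+1)$ is nonincreasing and at most $1/(2L)$,
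$$\sigma_{k+1}\ge\frac{k+2}2a_k\ge La_k^2. \tag{8}$$
Write $g=\nabla f(y_k)$, $a=a_k$ and $\gamma=1-\delta$. Apply (1) to $z_k-ag$ and $x^*$, and expand:
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-2a\langle g,w_k-x^*\rangle+\delta a^2\|g\|^2-\gamma\|z_{k+1}-z_k\|^2. \tag{9}$$

Let $\phi(x)=f(y_k)+\langle g,x-y_k\rangle$. We have $x_{k+1}-y_k=a\gamma(z_{k+1}-z_k)/\sigma_{k+1}$. Smoothness, (8) and (5) give
$$
\begin{aligned}
\sigma_{k+1}f(x_{k+1})&\le\sigma_k\phi(x_k)+a\phi(w_k)+\frac\gamma2\|z_{k+1}-z_k\|^2\\
&\le\sigma_kf(x_k)+af^*-\frac a{2L}\|g-g^*\|^2+a\langle g,w_k-x^*\rangle+\frac\gamma2\|z_{k+1}-z_k\|^2 .
\end{aligned}
$$
Put $\Psi_k=\sigma_k(f(x_k)-f^*)+\frac12\|z_k-x^*\|^2$ and add half of (9). Using $\|g\|^2\le2\|g-g^*\|^2+2G^2$ and $\delta a\le1/(2L)$, we get
$$\Psi_{k+1}\le\Psi_k-\frac a{2L}\|g-g^*\|^2+\frac{\delta a^2}2\|g\|^2\le\Psi_k+\delta a^2G^2 .$$
Summing and applying (8) once more,
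$$f(x_N)-f^*\le\frac{M^2}{2\sigma_N}+\delta G^2\max_{k<N}a_k\le\frac{M^2}{Na_{N-1}}+GM\sqrt{\frac\delta N}.$$
Finally, $1/a_{N-1}\le2L/N+2\delta L+G\sqrt{\delta N}/M$, which gives (2). ∎
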